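\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}

\begin{document}

\begin{center}{\large\bf
The Poisson kernel of the circular $\beta$ ensemble\\
at an arbitrary point of the polydisc}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
Baker, Forrester and Pearce proved, for all $\beta>0$, that the circular ensemble with one extensive external charge reproduces symmetric analytic functions at the points $(\mu,\dots,\mu)$. Here an arbitrary point $w$ of the polydisc is treated. The underlying Cauchy kernel, a Jack series in two sets of variables, is evaluated for all $\beta>0$ as an $N\times N$ determinant of single integrals. The associated Poisson--Szeg\H{o} density reproduces at $w$. For fixed $\beta$, its polynomial linear statistics all satisfy the central limit theorem of the circular ensemble if and only if $M=\sum_j(1-|w_j|^2)\to\infty$. Each moment is within $O(1/(1+M))$ of its Gaussian value, uniformly in $N$ and $w$. A second formula expresses the kernel through truncated unitary matrices. For $\beta\le2$ it yields a sharp Gaussian bound on exponential moments, valid for every $N$, every $w$ and every real test function in $H^{1/2}$.
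\end{quote}

\section{Introduction}

The circular $\beta$ ensemble is the probability measure $\nu_N$ on the torus $\T^N$ with density proportional to $|\Delta(z)|^\beta$, where $\Delta(z)=\prod_{i<j}(z_i-z_j)$. It is the Boltzmann measure of a log-gas on the circle. Throughout, $\D$ is the open unit disc and
\[
k=\beta/2,\qquad a=1+k(N-1).
\]
In chaotic scattering with $\beta=1,2,4$, a non-zero mean scattering matrix $\bar S$ is described by Hua's Poisson kernel \cite{Hua,MPS}. When $\bar S=\mu1_N$, $\mu\in\D$, the eigenvalues have the law
\begin{equation}\label{scalar}
\prod_{j=1}^N\Big(\frac{1-|\mu|^2}{|1-\bar\mu z_j|^2}\Big)^{a}\,d\nu_N(z),
\end{equation}
so that the gas feels an external charge of order $N$ at $1/\bar\mu$. Baker, Forrester and Pearce \cite{BFP} showed that, for every $\beta>0$, the average of a symmetric analytic function $F$ under (\ref{scalar}) is $F(\mu,\dots,\mu)$. They also found that linear statistics have the same limiting variance as under $\nu_N$.

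Their starting point is the Cauchy kernel $K(z,\bar w)$, which reproduces $F(w)$ at any $w\in\D^N$. It is a series in Jack polynomials, and they sum it only for $w=(\mu,\dots,\mu)$. For $\beta=2$ it is a product for all $w$ (see \cite{MSZ}). We know of no earlier evaluation for general $\beta$, $N$ and $w$.

In this work the restriction on $w$ is removed, both from the reproducing property and from the fluctuation formula. The ensemble to be studied is
\begin{equation}\label{Pw}
d\mathbb P_w(z)=\frac{|K(z,\bar w)|^2}{K(w,\bar w)}\,d\nu_N(z),\qquad w\in\D^N .
\end{equation}
It contains (\ref{scalar}). For $\beta=2$ it is the log-gas with the external charge split into $N$ unit charges at the points $1/\bar w_j$. For non-scalar $w$ it should not be confused with the eigenvalue law of Hua's kernel at $\bar S={\rm diag}(w)$. That law averages $|\det(1-\bar S^\dagger S)|^{-2a}$ over the eigenvectors of $S$, whereas (\ref{Pw}) averages $\det(1-\bar S^\dagger S)^{-a}$ and then takes the squared modulus.

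In Section 2 we evaluate $K$ as a determinant for all $\beta>0$ (Theorem \ref{T1}), and deduce the reproducing property and the density of (\ref{Pw}). In Section 3 we prove, for fixed $\beta>0$, that the Gaussian fluctuations of the circular ensemble persist exactly when
\[
M(w):=\sum_{j=1}^N(1-|w_j|^2)
\]
tends to infinity (Theorem \ref{T2}). No other condition is placed on the $w_j$, which may approach the circle at any rate. In Section 4 we give a second evaluation of $K$ (Theorem \ref{T3}). For $\beta\le2$ it leads to a Szeg\H{o} inequality for all $w$ and, when $M(w)\to\infty$, to the strong Szeg\H{o} theorem on all of $H^{1/2}$ (Theorem \ref{T4}).

\section{The Poisson kernel}

\subsection{Jack polynomials and the Cauchy kernel}

Write $(\cdot,\cdot)$ for the inner product of $L^2(\nu_N)$, and $H$ for the closure of the symmetric polynomials. Let $e_r$ and $p_n$ be the elementary symmetric polynomials and the power sums. Let $P_\kappa$ be the monic Jack polynomials with parameter $1/k$. The rule $P_{\lambda+(1,\dots,1)}=e_NP_\lambda$ extends them to all weakly decreasing $\lambda\in\mathbb Z^N$, and they then form an orthogonal basis of the symmetric functions in $L^2(\nu_N)$. Put
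\[
\ell_j=\lambda_j+k(N-j),\qquad [u]_\kappa=\prod_{j=1}^N\frac{\Gamma(u-k(j-1)+\kappa_j)}{\Gamma(u-k(j-1))},\qquad v(d)=1-\frac{k(k-1)}{d(d+1)}.
\]
We need the Cauchy identity, the norms and the Pieri rule \cite[VI.6, VI.10]{Mac}:
\begin{gather}
\Pi(z,\zeta):=\prod_{i,j=1}^N(1-z_i\zeta_j)^{-k}=\sum_\kappa b_\kappa P_\kappa(z)P_\kappa(\zeta),\qquad
\|P_\kappa\|^2=\frac{[kN]_\kappa}{b_\kappa[a]_\kappa},\label{cauchy}\\
\|P_\lambda\|^2={\rm const}\prod_{i<j}\frac{\Gamma(\ell_i-\ell_j+k)\,\Gamma(\ell_i-\ell_j+1-k)}{\Gamma(\ell_i-\ell_j)\,\Gamma(\ell_i-\ell_j+1)},\label{norm}\\
e_rP_\lambda=\sum_{|I|=r}\ \prod_{i<j,\ i\notin I,\ j\in I}v(\ell_i-\ell_j-1)\ P_{\lambda+1_I}.\label{pieri}
\end{gather}
Here $b_\kappa>0$, and the last sum is over those $I\subset\{1,\dots,N\}$ for which $\lambda+1_I$ is weakly decreasing. Next, the Sekiguchi operator
\begin{equation}\label{sek}
\Delta(y)^{-1}\det\big[y_i^{N-j}\big(y_i\partial_i+k(N-j)+u\big)\big]
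\end{equation}
has eigenvalue $\prod_j(\ell_j+u)$ on $P_\kappa(y)$ \cite[(1.1)]{OO}. Finally, for $x_1>\dots>x_N>x_{N+1}=0$ and $u>0$,
\begin{multline}\label{Qop}
\int_{x_{j+1}<y_j<x_j}P_\kappa(y)\,\Delta(y)\prod_{j=1}^Ny_j^{u-1}\prod_{i,j=1}^N|x_i-y_j|^{k-1}\,dy\\
=P_\kappa(x)\,\Delta(x)^{2k-1}\prod_{j=1}^Nx_j^{u+k-1}\frac{\Gamma(\ell_j+u)\Gamma(k)}{\Gamma(\ell_j+u+k)} .
\end{multline}
For $u=k+m$, $m=0,1,\dots$, this is the integral formula of Okounkov and Olshanski \cite[\S6]{OO} in $N+1$ variables, applied to $\kappa+(m,\dots,m)$. After division by $\prod x_j^u$, both sides are bounded and analytic in each half-plane ${\rm Re}\,u\ge u_0>0$, so Carlson's theorem gives the general case. Formula (\ref{Qop}) is a form of the $Q$-operator of \cite{KMS}.

The Cauchy kernel of \cite{BFP} is
\begin{equation}\label{K}
K(z,\zeta)=\sum_\kappa\frac{P_\kappa(z)P_\kappa(\zeta)}{\|P_\kappa\|^2}=\sum_\kappa\frac{[a]_\kappa}{[kN]_\kappa}\,b_\kappa P_\kappa(z)P_\kappa(\zeta).
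\end{equation}
The ratio $[a]_\kappa/[kN]_\kappa$ grows at most polynomially in $|\kappa|$. By (\ref{cauchy}), homogeneity and the Cauchy--Schwarz inequality, the series therefore converges absolutely and locally uniformly for $\max|z_i|\max|\zeta_j|<1$. Thus $K_w:=K(\cdot,\bar w)$ is analytic near $\overline\D^N$, and $(F,K_w)=F(w)$ for $F\in H$ and $w\in\D^N$.

\subsection{Evaluation of the kernel for general $\beta$}

\begin{theorem}\label{T1}
Let $\beta>0$. Let $z_1,\dots,z_N\in\overline\D\setminus\{0\}$ have distinct arguments, and let $\zeta_1,\dots,\zeta_N\in\D$ be distinct. Then, with principal branches,
\begin{equation}\label{det}
K(z,\zeta)=\frac{\Gamma(1+kN)}{N!\,\Gamma(k)^N}\,\frac{\det[J_{ij}]_{i,j=1}^N}{\Delta(z)\Delta(\zeta)},
\end{equation}
where
\[
J_{ij}=\int_0^1\prod_{l\ne i}\Big(\frac{z_l-tz_i}{z_l-z_i}\Big)^{k-1}\prod_{l=1}^N(1-tz_i\zeta_l)^{1-k}\,\frac{(1-t)^{k-1}\,dt}{(1-tz_i\zeta_j)^2}.
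\]
\end{theorem}

The remaining values of $K$ follow by continuity. For $\beta=2$, (\ref{det}) is Cauchy's determinant formula.

\begin{proof}
The idea is to factor the multiplier in (\ref{K}) as
\[
\frac{[a]_\kappa}{[kN]_\kappa}=\frac{[kN+1]_\kappa}{[kN]_\kappa}\cdot\frac{[a]_\kappa}{[kN+1]_\kappa},
\]
and to realize the first factor by (\ref{sek}) and the second by (\ref{Qop}). Set
\[
p(y)=\prod_l(y-z_l),\qquad q(y)=\prod_l(1-\zeta_ly),\qquad f_m(y)=\frac{q(y)^{1-k}}{m}\Big(\frac{y^m}{q(y)}\Big)'.
\]
At $u=k$ the eigenvalue of (\ref{sek}) is $k^NN!\,[kN+1]_\kappa/[kN]_\kappa$. Also $y^{m-1}(y\partial_y+km)q^{-k}=kmf_m$. Applying (\ref{sek}) to $\Pi(y,\zeta)=\prod_iq(y_i)^{-k}$ thus gives
\begin{equation}\label{step1}
\Delta(y)\sum_\kappa\frac{[kN+1]_\kappa}{[kN]_\kappa}b_\kappa P_\kappa(y)P_\kappa(\zeta)=\det[f_{N+1-j}(y_i)].
\end{equation}

Suppose first that $1>z_1>\dots>z_N>z_{N+1}=0$, and put $I_i(f)=\int_{z_{i+1}}^{z_i}|p|^{k-1}f\,dy$. At $u=1$ the product of gamma functions in (\ref{Qop}) equals
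\[
\frac{\Gamma(k)^N}{\Gamma(1+kN)}\,\frac{[a]_\kappa}{[kN+1]_\kappa}.
\]
The domain of integration is a product of intervals. Integrating (\ref{step1}), and using the case $\kappa=0$ for the denominator, we obtain
\begin{equation}\label{ratio}
K(z,\zeta)=\frac{\det[I_i(f_{N+1-j})]}{\det[I_i(y^{N-j})]},\qquad
\det[I_i(y^{N-j})]=\frac{\Gamma(k)^N}{\Gamma(1+kN)}\Delta(z)^{2k-1}\prod_jz_j^k .
\end{equation}
The functions $y/(1-\zeta_jy)$ are linear combinations of the functions $y^{N+1-j}/q$. By Cauchy's formula the transition matrix has determinant $\Delta(\zeta)$. Hence the numerator in (\ref{ratio}) is
\[
\frac1{N!\,\Delta(\zeta)}\det\big[I_i\big(q^{1-k}(1-\zeta_jy)^{-2}\big)\big].
\]

Let $\omega(y)=\prod_l(1-y/z_l)^{k-1}$ and $\omega_i=\prod_{l\ne i}(1-z_i/z_l)^{k-1}$, with the branches reached from $y=0$ through the upper half-plane. On $(z_{i+1},z_i)$ the phase of $\omega$ is that of $\omega_i$. Row operations then show, for any functions $h_j$ analytic near $[0,z_1]$, that
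\[
\det\Big[\frac1{z_i\omega_i}\int_0^{z_i}\omega h_j\,dy\Big]=\frac{\det[I_i(h_j)]}{\Delta(z)^{2k-2}\prod_jz_j^k}.
\]
Putting $y=tz_i$ gives (\ref{det}), with $t$ running from $0$ to $1$ along the upper semicircle on $[0,1]$.

In this form both sides are analytic in $z$ near the real point, so the identity holds in a complex neighbourhood of it. If in that neighbourhood $\arg z_1>\dots>\arg z_N$, then the branch points $z_l/z_i$, $l>i$, lie below the real axis, and the semicircle can be flattened to $[0,1]$. Analytic continuation proves (\ref{det}) for one cyclic order of the arguments. The other orders follow by symmetry.
\end{proof}

\subsection{The reproducing property}

The passage from a Cauchy kernel to a Poisson kernel is classical \cite{Hua}. Let $F$ be symmetric, analytic in $\D^N$ and continuous on its closure. Then $FK_w\in H$ and $(FK_w,K_w)=F(w)K(w,\bar w)$. Writing $\langle\cdot\rangle_w$ for the average under (\ref{Pw}), we conclude that $\mathbb P_w$ is a probability measure and
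\begin{equation}\label{rep}
\langle F\rangle_w=F(w_1,\dots,w_N)\qquad(\beta>0,\ w\in\D^N).
\end{equation}
Taking $F=p_n$ shows that the one-body density is, for every $\beta$,
\begin{equation}\label{dens}
\rho_{(1)}(\theta)=\frac1{2\pi}\sum_{j=1}^N\frac{1-|w_j|^2}{|1-\bar w_je^{i\theta}|^2}.
\end{equation}

For $x\in\D$ let $g_x(z)=(z-x)/(1-\bar xz)$, acting coordinatewise. The change of variables used in \cite{Hua,BFP} shows that
\[
(U_xF)(z)=\prod_j\frac{(1-|x|^2)^{a/2}}{(1+\bar xz_j)^a}\,F(g_{-x}z)
\]
is unitary on $L^2(\nu_N)$. It preserves $H$ and has inverse $U_{-x}$. Put $\psi_w=K_w/\|K_w\|$. Since $(F,U_xK_w)=(U_{-x}F)(w)$,
\begin{equation}\label{cov}
U_x\psi_w=({\rm phase})\,\psi_{g_xw}.
\end{equation}
So if $z$ has law $\mathbb P_w$, then $g_xz$ has law $\mathbb P_{g_xw}$. As $K_0=1$, the measure $\mathbb P_{(\mu,\dots,\mu)}$ is (\ref{scalar}), and (\ref{rep}) contains the theorem of \cite{BFP}.

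\section{Fluctuation formulas}

\subsection{Known cases and the general result}

For a real function $f=\sum f_ne^{in\theta}$ on the circle, put
\[
A_f=\sum_jf(z_j)-\int_0^{2\pi}f\rho_{(1)}\,d\theta,\qquad \sigma^2(f)=\frac4\beta\sum_{n\ge1}n|f_n|^2 .
\]
At $w=0$, the convergence of $A_f$ to the normal law ${\cal N}(0,\sigma^2(f))$ for smooth $f$ is due to Johansson \cite{Jo}. Moment estimates were obtained from Jack polynomials by Jiang and Matsumoto \cite{JM}. Mesoscopic scales were treated by Lambert \cite{La}, and the class $H^{1/2}$ for $\beta\le2$ by Gorbunov \cite{Go}. Fixed scalar $w$ reduces to $w=0$ by (\ref{cov}), which is the argument of \cite{BFP}. For $\beta=2$ and general $w$, exponential moments are Toeplitz determinants on model spaces. B\"ottcher \cite{Bo} proved the Szeg\H{o} theorem for these when the $w_j$ are the initial terms of a sequence with $\sum(1-|w_j|)=\infty$.

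Let $X_n=p_n(z)-p_n(w)$, and for a partition $\rho$ let $X_\rho=\prod_iX_{\rho_i}$. Let $\xi_1,\xi_2,\dots$ be independent centred, rotation invariant complex Gaussians with $\mathbb E|\xi_n|^2=n/k$, and define $\xi_\rho$ likewise. Denote by $\cal B$ the class of functions $f=f_0+2{\rm Re}\,h$ with $h$ analytic in $\D$, $h(0)=0$ and
\[
\|h\|_*:=\frac1\pi\int_\D|(xh(x))''|\,d^2x<\infty .
\]
This is the Besov class $B^1_{1,1}$. It contains the real functions in $H^s$ for every $s>1$.

\begin{theorem}\label{T2}
Fix $\beta>0$.

{\rm(i)} For partitions $\rho,\tau$ there is a constant $C=C(\beta,\rho,\tau)$ such that, for all $N$ and all $w\in\D^N$,
\begin{equation}\label{mom}
\big|\langle X_\rho\bar X_\tau\rangle_w-\mathbb E\,\xi_\rho\bar\xi_\tau\big|\le\frac{C}{1+M(w)} .
\end{equation}

{\rm(ii)} Let $w=w^{(N)}\in\D^N$ be any sequence. If $M(w)\to\infty$, then for every $f\in\cal B$ the statistic $A_f$ converges in law to ${\cal N}(0,\sigma^2(f))$, and its variance converges to $\sigma^2(f)$.

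{\rm(iii)} Conversely, if $A_f$ converges in law to ${\cal N}(0,\sigma^2(f))$ for every real trigonometric polynomial $f$, then $M(w)\to\infty$.
\end{theorem}

For $\beta\ne2$ the order in (\ref{mom}) cannot be improved: at $w=0$ we have $M=N$ and $\langle|X_1|^2\rangle=N/a=1/k+(k-1)/(ka)$. By (\ref{cov}) the theorem also covers all mesoscopic scales. For the test functions $f\circ g_{x_N}$ the criterion becomes $M(g_{x_N}w)\to\infty$. When the $w_j$ stay in a compact subset of $\D$, this says that $N(1-|x_N|)\to\infty$.

To prove (i), we regard the parts of $\lambda$ as the sites of a quantum spin chain. We first show that the moments depend essentially only on the last few sites. We then show that in the state $\psi_w$ a number of these sites proportional to $M(w)$ are zero with high probability. Constants $c,C$ below never depend on $N$ or $w$.

\subsection{Moments as commutators}

Let $\delta_\lambda$, $\lambda\in\mathbb Z^N$, be the standard basis of $\ell^2(\mathbb Z)^{\otimes N}$. For weakly decreasing $\lambda$, identify $\delta_\lambda$ with $P_\lambda/\|P_\lambda\|$. For $i<j$ and $n\ge0$ put $\gamma_{ij}(n)=v(n+k(j-i))^{1/2}$. For $n<0$ put $\gamma_{ij}(n)=0$ if $j=i+1$, and $\gamma_{ij}(n)=1$ otherwise. Since $v(k)=2/(k+1)$,
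\begin{equation}\label{gam}
|\gamma_{ij}(n)-1|\le C(j-i)^{-2}\quad(n\in\mathbb Z),\qquad \gamma_{ij}(n)\ge c\quad(n\ge0).
\end{equation}
Define weighted shifts by
\[
T_I\delta_\lambda=\prod\gamma_{ij}(n_{ij})\,\delta_{\lambda+1_I}.
\]
The product is over the pairs $i<j$ with exactly one member in $I$, and $n_{ij}$ is the smaller of the values of $\lambda_i-\lambda_j$ before and after the shift.

Each $T_I$ and its adjoint preserve the span of the weakly decreasing $\lambda$. Raising $d=\ell_i-\ell_j$ by one multiplies the corresponding factor of (\ref{norm}) by $v(d)$. So (\ref{pieri}) says that $\sum_{|I|=r}T_I$ acts on this span as multiplication by $e_r$. Hence the operators ${\sf p}_n$ defined by the formal series
\begin{equation}\label{logs}
\log\sum_I(-t)^{|I|}T_I=-\sum_{n\ge1}{\sf p}_n\frac{t^n}{n}
\end{equation}
act there as multiplication by $p_n$, and ${\sf p}_n^*$ acts as multiplication by $\bar p_n$.

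The projection onto $H$ is the restriction of the one-site operator $\Theta=1(\lambda_N\ge0)$. For $\rho=(\rho_1,\dots,\rho_s)$ put
\[
W_\rho=[{\sf p}^*_{\rho_s},[\cdots[{\sf p}^*_{\rho_1},\Theta]\cdots]],\qquad W_\emptyset=\Theta .
\]
In these commutators $\bar p_n$ may be replaced by $\bar X_n$. For non-empty $\tau$ we have $\Theta\bar X_\tau\psi_w=0$, because $X_\tau$ vanishes at $w$. Expanding the commutators therefore gives
\begin{equation}\label{W}
\bar X_\rho\psi_w=W_\rho\psi_w,\qquad \langle X_\rho\bar X_\tau\rangle_w=(W_\tau\psi_w,W_\rho\psi_w).
\end{equation}
The operators $W_\rho$ do not depend on $w$. Let $W_\rho^{(R)}$ be the same operator constructed from the last $R$ sites only, acting as the identity on the others. Since $\gamma_{ij}$ depends on $i,j$ only through $j-i$, it is the operator $W_\rho$ of the $R$-particle ensemble.

\begin{lemma}\label{L1}
For $1\le R\le N$ we have $\|W_\rho\|\le C$ and $\|W_\rho-W_\rho^{(R)}\|\le C/R$, with $C=C(\beta,\rho)$.
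\end{lemma}

\begin{proof}
We use a linked cluster expansion, followed by the usual commutator estimate for spin systems (cf.\ \cite[\S6.2]{BR}). For a graph $G=(V,E)$ with $V\subset\{1,\dots,N\}$, define ${\sf p}_n(V,E)$ by (\ref{logs}), keeping only the sets $I\subset V$ and only the factors $\gamma_{ij}$ with $ij\in E$. The series inside the logarithm factors over the connected components of $G$, and the factors act on different sites. So ${\sf p}_n(V,E)$ is additive over components, and M\"obius inversion in $E$ gives
\[
{\sf p}_n=\sum_{G\ {\rm connected}}\Phi_n(G),\qquad \Phi_n(G)=\sum_{E'\subset E}(-1)^{|E\setminus E'|}{\sf p}_n(V,E').
\]
The operator $\Phi_n(G)$ acts only on the sites in $V$.

Now ${\sf p}_n(V,E')$ is a linear combination, with coefficients bounded by $n$, of products $T_{I_1}\cdots T_{I_m}$ with $I_1,\dots,I_m$ non-empty and $\sum|I_t|=n$. Such a product is a weighted shift with weight $\prod_{e\in E'}u_e(\lambda)$. Here $u_e$ does not depend on $E'$, satisfies $|u_e-1|\le C|e|^{-2}$ with $|e|$ the length of the edge, and equals $1$ if $e$ misses $J=\bigcup I_t$. The alternating sum replaces the weight by $\prod_{e\in E}(u_e-1)$. Since $|V|\le|E|+1$, it follows that
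\begin{equation}\label{Phi}
2^{|V|}\|\Phi_n(G)\|\le C\sum_J\prod_{e\in E}C|e|^{-2},
\end{equation}
where the sum is over the sets $J\subset V$ with $|J|\le n$ that meet every edge.

We claim that, for every site $i$ and every $r\ge0$,
\begin{equation}\label{cluster}
\sum_{G:\ i\in V,\ \max V-\min V\ge r}2^{|V|}\|\Phi_n(G)\|\le\frac C{1+r}.
\end{equation}
Consider a pair $(G,J)$ from (\ref{Phi}), and choose $j\in V$ with $|j-i|\ge r/2$. Every self-avoiding path in $G$ has at most $2n$ edges. So $G$ contains a tree through $i$, $j$ and $J$ with at most $2n(n+1)$ edges. If $r>0$, one of these has length at least $r/4n$. The total weight of such trees is at most $C/(1+r)$. Given the tree, there are boundedly many choices of $J$. The other edges of $G$ all meet $J$, so summing over them contributes at most $\prod_{e\cap J\ne\emptyset}(1+C|e|^{-2})\le C$. This proves (\ref{cluster}).

Insert the expansion in $W_\rho$. The term labelled by $G_1,\dots,G_s$ vanishes unless each $V_t$ meets $\{N\}\cup V_1\cup\dots\cup V_{t-1}$. Sum over $G_s$, then over $G_{s-1}$, and so on, using (\ref{cluster}). The choice of the meeting point costs a factor $1+\sum_{t'<t}|V_{t'}|$, and these factors are absorbed by the weights $2^{|V|}$. Hence $\|W_\rho\|\le C$. The operator $W_\rho^{(R)}$ consists of the terms with all $V_t$ among the last $R$ sites. In every other non-zero term some $V_t$ has diameter at least $R/s$, and (\ref{cluster}) gives the second bound.
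\end{proof}

\subsection{The number of zero parts}

Let $Q_R$ be the projection in $H$ onto the span of those $\delta_\kappa$ with $\kappa_{N-R+1}\ge1$, that is, with fewer than $R$ zero parts.

\begin{lemma}\label{L2}
For $1\le R\le N$ we have $\|Q_R\psi_w\|^2\le C^Re^{-M(w)/9}$, with $C=C(\beta)$.
\end{lemma}

\begin{proof}
We let $w$ move under the M\"obius group, and put $F_r(x)=\|Q_r\psi_{g_xw}\|^2$ for $x\in\D$. The range of $Q_1$ is $e_NH$, and multiplication by $e_N$ is an isometry, so $F_1(x)=\prod_j|g_x(w_j)|^2$. For $|x|\le\frac12$ we have $1-|g_x(w_j)|^2\ge\frac13(1-|w_j|^2)$. Therefore
\begin{equation}\label{F1}
F_1(x)\le e^{-M(w)/3}\qquad(|x|\le\tfrac12).
\end{equation}
We pass from $F_r$ to $F_{r+1}$ by a differential inequality.

The one-parameter group $t\mapsto U_{e^{i\phi}\tanh t}$ has generator $Y=e^{i\phi}L_--e^{-i\phi}L_+$, where
\[
L_+=\sum_jz_j^2\partial_j+ap_1,\qquad L_-=\sum_j\partial_j=L_+^* .
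\]
These operators are applied only to vectors with exponentially decaying coefficients. The operator
\[
\sum_j(z_j\partial_j)^2+k\sum_{i<j}\frac{z_i+z_j}{z_i-z_j}(z_i\partial_i-z_j\partial_j)
\]
has eigenvalue $\sum_j\kappa_j(\kappa_j+k(N+1-2j))$ on $P_\kappa$ \cite[(2.16)]{KMS}. Its commutator with $p_1$ is $2L_+-ap_1$. Hence
\[
L_+\delta_\kappa=\sum_j(\ell_j+1)\,T_{\{j\}}\delta_\kappa .
\]

Write $Q=Q_r$. The operator $S=[Q,L_+]=QL_+(1-Q)$ changes $\kappa_{N-r+1}$ from $0$ to $1$. It maps the basis vectors with exactly $r$ zero parts injectively to multiples of those with exactly $r-1$, and annihilates the others. By (\ref{gam}) its non-zero weights lie between $cr$ and $Cr$.

We have $[Q,L_-]=-S^*$, and $[L_-,L_+]=2\sum z_j\partial_j+aN$ commutes with $Q$. The Jacobi identity gives $[L_-,S]=[S^*,L_+]$, so this operator is symmetric. Its block $(1-Q)[L_-,S]Q$ is zero, and hence so is the transposed block. Computing the two diagonal blocks, we find
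\[
[L_-,S]=[S^*,L_+]=S^*S-SS^* .
\]

By (\ref{cov}), the first two derivatives of $F_r(e^{i\phi}\tanh t)$ at $t=0$ are the expectations in $\psi_w$ of $[Q,Y]=-e^{i\phi}S^*-e^{-i\phi}S$ and of $[[Q,Y],Y]$. Averaging the second over $\phi$ gives
\[
\partial\bar\partial F_r(0)=\|S\psi_w\|^2-\|S^*\psi_w\|^2 .
\]
The same computation applies with $g_xw$ in place of $w$, and $\|Q\psi_w\|$ is invariant under rotations of $w$. Thus $|\nabla F_r|\le Cr$ for $|x|\le\frac12$, and for $r<N$
\begin{equation}\label{lap}
(1-|x|^2)^2\,\partial\bar\partial F_r\ge cr^2(F_{r+1}-F_r)-Cr^2F_r .
\end{equation}

Let $\D_r$ be the centred disc of radius $\frac12-\frac r{4R}$. Divide (\ref{lap}) by $(1-|x|^2)^2$, and integrate against a smooth cutoff $0\le\varphi\le1$ which is supported in $\D_r$, equals $1$ on $\D_{r+1}$, and has $|\partial\bar\partial\varphi|\le CR^2$. Integration by parts gives
\[
\int_{\D_{r+1}}F_{r+1}\le C\frac{R^2}{r^2}\int_{\D_r}F_r\qquad(1\le r<R).
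\]
Since $R^R/R!\le e^R$, iteration and (\ref{F1}) yield $\int_{|x|<1/4}F_R\le C^Re^{-M(w)/3}$. By the gradient bound, $F_R\ge F_R(0)/2$ on the disc of radius $cF_R(0)/R$ about $0$. So $F_R(0)^3\le CR^2\int_{|x|<1/4}F_R$, and the lemma follows.
\end{proof}

\subsection{The Gaussian limit}

\begin{proof}[Proof of Theorem \ref{T2}(i)]
By (\ref{W}) and Lemma \ref{L1} the moments are uniformly bounded, so we may assume that $M=M(w)$ is large. Take $R=\lfloor\epsilon M\rfloor\le N$, with $\epsilon=\epsilon(\beta)$ so small that Lemma \ref{L2} gives $\|Q_R\psi_w\|^2\le e^{-M/18}$.

The vector $(1-Q_R)\psi_w$ has the form $\chi\otimes\delta_0^{\otimes R}$, and $\delta_0^{\otimes R}$ is the state $\psi_0=1$ of the $R$-particle ensemble. Apply Lemma \ref{L1}, and use (\ref{W}) for both ensembles. This gives
\[
\langle X_\rho\bar X_\tau\rangle_w=\int p_\rho\bar p_\tau\,d\nu_R+O(R^{-1}+e^{-M/36}).
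\]
The last integral is $\mathbb E\,\xi_\rho\bar\xi_\tau+O(1/R)$ \cite{JM}. Indeed, under the substitution $p_n\mapsto\xi_n$ the Jack functions are orthogonal with squared norms $1/b_\kappa$, and the remaining factor in (\ref{cauchy}) is $1+O(1/R)$ for each fixed $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
For trigonometric polynomials, use (i) and the method of moments. For general $f\in\cal B$, comparison of Taylor coefficients gives
\[
h(z)=\frac1\pi\int_\D(xh(x))''\,g_x(z)\,d^2x .
\]
By (\ref{cov}), the variance of $\sum_jg_x(z_j)$ is $\langle|X_1|^2\rangle_{g_xw}$, which is at most $C$ by (i). Minkowski's inequality then gives $\langle A_f^2\rangle_w\le C\|h\|_*^2$ for all $N$ and $w$. Each $g_x$ has Dirichlet seminorm one, so in the same way $\sigma^2(f)\le C\|h\|_*^2$. Polynomials are dense for $\|\cdot\|_*$, and the assertion follows by approximation.
\end{proof}

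\subsection{Necessity of the condition}

\begin{proof}[Proof of Theorem \ref{T2}(iii)]
The hypothesis implies that $(X_n)_{n\ge1}$ converges in law to $(\xi_n)_{n\ge1}$. Suppose that $M(w)$ is bounded along a subsequence, and put
\[
B_w(u)=\prod_j\frac{w_j-u}{1-\bar w_ju}.
\]
Passing to a further subsequence, $B_w\to B_\infty$ locally uniformly in $\D$, and $(e_N,X)\to(\eta,\xi)$ in law with $|\eta|=1$. Since $-\int_\D\log|B_w|\,d^2u=\pi M(w)/2$, Fatou's lemma shows that $B_\infty\not\equiv0$.

On the torus,
\[
e_N\exp\Big(-\sum_n\frac{u^n\bar X_n}n\Big)=\prod_j\frac{z_j-u}{1-\bar w_ju},
\]
which is analytic in $z$. So for every polynomial $G$ in the $X_n$, (\ref{rep}) gives
\[
\Big\langle e_N\exp\Big(-\sum_n\frac{u^n\bar X_n}n\Big)G(X)\Big\rangle_w=B_w(u)\,G(0).
\]
The moment bounds in (i) allow us to pass to the limit in each coefficient of $u$. Put $Z_u=\sum_n\bar u^n\xi_n/n$. For $|u|<1$ the expansions of $e^{\pm Z_u}$ in powers of $\bar u$ converge in $L^2$. We may therefore sum over the coefficients, and let $G$ run through the partial sums of $e^{Z_u}$. The result is
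\[
B_\infty(u)=\mathbb E\big[\eta\,e^{Z_u-\bar Z_u}\big].
\]

The variable $e^{Z_u-\bar Z_u}$ is unimodular. For fixed $m$, its conditional expectation given $\xi_1,\dots,\xi_m$ has modulus $\exp(-k^{-1}\sum_{n>m}|u|^{2n}/n)$, which tends to $0$ as $|u|\to1$. Also $\mathbb E[\eta\,|\,\xi_1,\dots,\xi_m]\to\mathbb E[\eta\,|\,\xi]$ in $L^1$. Hence $B_\infty(u)\to0$ uniformly as $|u|\to1$. By the maximum principle $B_\infty\equiv0$, a contradiction.
\end{proof}

\section{Exponential moments}

\subsection{A second evaluation of the kernel}

Define
\[
D_n(z,\zeta)=\int_{\D^n}\prod_{i=1}^n\Big(k+(1-k)\prod_{j=1}^N\frac{z_j-x_i}{1-\bar x_iz_j}\,\frac{\zeta_j-\bar x_i}{1-x_i\zeta_j}\Big)|\Delta(x)|^2\,d^2x_1\cdots d^2x_n .
\]
Up to normalization, $|\Delta(x)|^2$ is the eigenvalue density of a Haar unitary matrix of size $n+1$ with one row and column removed \cite{ZS}. For $k\le1$ the integrand corresponds to retaining each eigenvalue with probability $1-k$.

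\begin{theorem}\label{T3}
For every $\beta>0$, in the sense of convergence of each Taylor coefficient at the origin,
\begin{equation}\label{berg}
K(z,\zeta)=\Pi(z,\zeta)\lim_{n\to\infty}\frac{D_n(z,\zeta)}{D_n(0,0)} .
\end{equation}
\end{theorem}

\begin{proof}
We work with matrices in the basis $1,y,y^2,\dots$ whose entries are formal power series in $z,\zeta$. Call such a matrix admissible if each Taylor coefficient is a band matrix with convergent diagonals, and the constant term is diagonal with non-zero entries tending to $1$. The limits of the diagonals define its symbol. Write ${\cal A}_n$ for the leading $n\times n$ block, and $[{\cal A}]_n$ for $\det{\cal A}_n$ divided by its constant term.

If $\cal A$ and ${\cal A}'$ are admissible, then
\begin{equation}\label{cocycle}
\frac{[{\cal AA}']_n}{[{\cal A}]_n[{\cal A}']_n}=\det\Big(1+{\cal A}_n^{-1}\big(({\cal AA}')_n-{\cal A}_n{\cal A}'_n\big)({\cal A}'_n)^{-1}\Big).
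\end{equation}
Each Taylor coefficient of the right side involves only entries within a bounded distance of the position $(n,n)$. So it has a limit which depends only on the two symbols, and which can be computed from Toeplitz matrices. The limit is $1$ if either symbol is $1$. For the symbols $\prod_j(1-z_j/y)$ and $q(y)^k$, the strong Szeg\H{o} theorem (in its formal version, which is Gessel's identity combined with Cauchy's) gives the limit
\[
\exp\Big(k\sum_m\frac{p_m(z)p_m(\zeta)}m\Big)=\Pi(z,\zeta).
\]

Keep the notation $p,q,f_m,I_i$ of Section 2.2, and put
\[
\Lambda g=(yg)',\qquad \nabla g=k\Lambda(pg)+(1-k)p\Lambda g .
\]
Then $I_i(\nabla g)=0$, because $|p|^{k-1}\nabla g=\pm(y|p|^kg)'$ on each interval. Write a general series as $r+y^Ng$ with $\deg r<N$, and define admissible matrices by
\[
{\cal A}^{(0)}(r+y^Ng)=r+\Lambda^{-1}\nabla g,\qquad
{\cal A}^{(1)}(r+y^Ng)=\Lambda^{-1}q^{1-k}\Lambda(r/q)+\Lambda^{-1}\nabla g .
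\]

The polynomial $\nabla y^i$ has degree $N+i$ and leading coefficient $kN+i+1$. So ${\cal A}^{(0)}$ is upper triangular and $[{\cal A}^{(0)}]_n=1$. For the same reason we can write
\[
mf_m=\sum_{m'=1}^NC_{m'm}\,m'y^{m'-1}+\nabla g_m\qquad(1\le m\le N),
\]
where the coefficients of $C_{m'm}$ and $g_m$ in $\zeta$ are polynomials. Applying $I_i$ and using (\ref{ratio}) shows that $\det C=K$. The same relation says that ${\cal A}^{(1)}={\cal A}^{(0)}{\cal C}$, where $\cal C$ is block lower triangular with diagonal blocks $C$ and $1$. Its symbol is $1$, so (\ref{cocycle}) gives
\begin{equation}\label{A1}
[{\cal A}^{(1)}]_n\to K .
\end{equation}

Now put $B=p/q$. Direct differentiation verifies the factorization ${\cal A}^{(1)}={\cal L\,U\,E\,L}'$, where
\begin{gather*}
{\cal L}=\Lambda^{-1}q^{1-k}\Lambda q^{-1},\qquad {\cal U}(r+y^Ng)=r+pg,\qquad {\cal L}'(r+y^Ng)=r+y^Nq^kg,\\
{\cal E}(r+y^Ng)=r+{\cal U}^{-1}q\big(kB+(1-k)\Lambda^{-1}B\Lambda\big)g .
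\end{gather*}
The matrices $\cal L$ and ${\cal L}'$ are lower unitriangular, and $\cal U$ is upper unitriangular. The symbols of $\cal U$, $\cal E$ and ${\cal L}'$ are $\prod_j(1-z_j/y)$, $1$ and $q^k$. The factor $\cal L$ does not affect the leading minors. Thus (\ref{cocycle}) and (\ref{A1}) give $[{\cal E}]_n\to K/\Pi$.

The $g$-component of ${\cal U}^{-1}h$ is the part of $h/p$ with non-negative powers of $y$. So $\cal E$ is block upper triangular, with diagonal blocks $1$ and
\[
k+(1-k)\,{\sf T}(1/B)\Lambda^{-1}{\sf T}(B)\Lambda,
\]
where $\sf T$ denotes a Toeplitz matrix. Put $\tilde B(u)=1/B(1/u)=\prod_j(u-\zeta_j)/(1-z_ju)$. In terms of the Taylor coefficients of $B$ and $\tilde B$,
\[
\big({\sf T}(1/B)\Lambda^{-1}{\sf T}(B)\big)_{ij}=\sum_{m\ge0}\frac{\tilde B_{m-i}B_{m-j}}{m+1}=\frac1\pi\int_\D B(x)\tilde B(\bar x)\,\bar x^ix^j\,d^2x .
\]
Also $(\Lambda^{-1})_{ij}=\pi^{-1}\int_\D\bar x^ix^j\,d^2x$. By Andr\'eief's identity, $[{\cal E}]_{N+n}=D_n(z,\zeta)/D_n(0,0)$.
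\end{proof}

\subsection{The Szeg\H{o} inequality for $\beta\le2$}

The case $w=0$ of the following theorem is due to Gorbunov \cite{Go}.

\begin{theorem}\label{T4}
Let $0<\beta\le2$, and let $f\in H^{1/2}$ be real. Then for every $N$ and every $w\in\D^N$,
\begin{equation}\label{sz}
\big\langle e^{A_f}\big\rangle_w\le e^{\sigma^2(f)/2}.
\end{equation}
Along any sequence with $M(w)\to\infty$, the left side converges to the right side, and $A_f$ converges in law to ${\cal N}(0,\sigma^2(f))$.
\end{theorem}

The range of $\beta$ in (\ref{sz}) is exact. For $\beta>2$ we have $N/a>1/k$, so the inequality fails at $w=0$ for small multiples of $\cos\theta$.

\begin{proof}
For kernels on $\D^N$, write $K_1\succeq K_2$ when $K_1-K_2$ is positive semi-definite. Since $k\le1$, $D_n(z,\bar z')$ is a positive superposition of kernels of the form $\Phi(z)\overline{\Phi(z')}$. Its matrix of Taylor coefficients is therefore positive semi-definite. By (\ref{berg}) the same is true of $\Omega=K/\Pi$, which is analytic on $\D^N\times\D^N$. Hence $\Omega(z,\bar z')\succeq0$, and taking a Schur complement gives
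\begin{equation}\label{s1}
\Omega(z,\bar z')\succeq\frac{\Omega(z,\bar w)\overline{\Omega(z',\bar w)}}{\Omega(w,\bar w)} .
\end{equation}
On the other hand,
\begin{equation}\label{s2}
\Pi(z,\bar z')=\frac{\Pi(z,\bar w)\overline{\Pi(z',\bar w)}}{\Pi(w,\bar w)}\exp\Big(k\sum_n\frac{X_n(z)\overline{X_n(z')}}n\Big).
\end{equation}

Let $f$ be a real trigonometric polynomial, and put $F=\exp\sum_{n\ge1}f_nX_n$, so that $|F|^2=e^{A_f}$ on the torus. For vectors in $\ell^2$ one has the kernel inequality
\[
e^{(s,s')}\succeq e^{-\|c\|^2}e^{(s,c)}\overline{e^{(s',c)}},
\]
as is seen by expanding $e^{(s-c,s'-c)}$. Take $s_n=(k/n)^{1/2}X_n(z)$ and $\bar c_n=(n/k)^{1/2}f_n$. Then $\|c\|^2=\sigma^2(f)/2$, and the exponential in (\ref{s2}) dominates $e^{-\sigma^2(f)/2}F(z)\overline{F(z')}$. Multiplying by (\ref{s1}) and using the Schur product theorem, we obtain
\[
K(z,\bar z')\succeq e^{-\sigma^2(f)/2}\,(F\psi_w)(z)\,\overline{(F\psi_w)(z')} .
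\]
As $K$ is the reproducing kernel of $H$, this says that $\|F\psi_w\|^2\le e^{\sigma^2(f)/2}$, which is (\ref{sz}).

For general $f\in H^{1/2}$, approximate by Fourier sums. For fixed $N$ and $w$ the density (\ref{dens}) is bounded, so the linear statistics converge in $L^1$, and Fatou's lemma gives (\ref{sz}). Replacing $f$ by $tf$ and letting $t\to0$ shows that $\langle A_f^2\rangle_w\le\sigma^2(f)$. This uniform bound extends the convergence in law in Theorem \ref{T2}(ii) to $H^{1/2}$. Finally, (\ref{sz}) applied to $2f$ makes $e^{A_f}$ uniformly integrable, so the exponential moments converge.
\end{proof}

\end{document}
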